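# A COMPARISON OF THE DUAL PROBLEMS $(D_\alpha)$ IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka attached to a multiobjective problem a family of duals $(D_\alpha)$, indexed by a function $\alpha$, all with the same maximal values. In this work we determine how the real parts $D_\alpha$ of their image sets depend on $\alpha$. First we show that the complement of $D_\alpha$ in the image set of the Fenchel–Lagrange dual is convex. Then we characterize the pairs $\alpha,\beta$ for which $D_\alpha\subseteq D_\beta$ holds for every primal problem.

For arbitrary $\alpha,\beta$ we find the best constant comparing the lengths of $D_\alpha$ and $D_\beta$ along lines of strictly positive direction. For positive $\alpha$ it is given by a bin packing game. Finally, we construct one convex problem, satisfying Slater's condition, for which any two inequivalent continuous homogeneous members of the family have incomparable image sets.

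*Keywords:* Conjugate duality; Multiobjective convex optimization; Image sets; Bin packing; Analytic sets

*Mathematical Subject Classification:* 49N15, 90C25, 90C29

## 1 Introduction

Boţ and Wanka introduced in [1] the multiobjective duals $(D_1)$, $(D_{FL})$ and a family $(D_\alpha)$, $\alpha\in\mathcal F$, containing their earlier dual from [2]. For the real parts of the image sets they proved
$$D_1\subseteq D_\alpha\subseteq D_{FL}.$$
They also showed that both inclusions may be strict and that the maximal elements coincide. Further comparisons between image sets of vector duals can be found in [3], [4], [5] and [6].

The inclusions and examples in [1] hold alike for every $\alpha$. They leave open whether $D_\alpha$ depends on $\alpha$ at all and, if it does, how two members of the family are related. To our knowledge these questions have not been studied. We answer them for the class of all primal problems, both exactly (Theorem 4.1) and quantitatively (Theorem 5.2), and then study a single primal problem (Theorems 6.1–6.3).

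The redistribution of vectors by stochastic matrices in Section 5 is a device from Blackwell's comparison of experiments [7]. Jensen gaps with different weights were compared by Dragomir [8]. There the nodes are fixed, whereas here the barycentre is fixed and the nodes vary.

Throughout, $m\ge2$ is fixed and the primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\in-K\}.$$
Here $f_1,\dots,f_m:\mathbb R^n\to\overline{\mathbb R}$ are proper, $g:\mathbb R^n\to\mathbb R^k$, and $K$ is a closed convex cone with nonempty interior and dual cone $K^*$. Convexity of $f$ and $g$ is assumed only where stated.

Let $\mathcal F$ be the set of maps $\alpha:\operatorname{int}\mathbb R^m_+\to\mathbb R^m_+$ with $\lambda^T\alpha(\lambda)=1$ for all $\lambda$. The dual $(D_\alpha)$ maximizes the vector with components
$$h_j^\alpha=-f_j^*(p_j)-(q_j^Tg)^*\Big(-\alpha_j(\lambda)\sum_i\lambda_ip_i\Big)+t_j$$
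over $p_j\in\mathbb R^n$, $q_j\in\mathbb R^k$, $\lambda\in\operatorname{int}\mathbb R^m_+$ and $t\in\mathbb R^m$, subject to $\sum_i\lambda_iq_i\in K^*$ and $\lambda^Tt=0$. The dual $(D_1)$ is obtained by taking $\alpha_j(\lambda)=1/\sum_i\lambda_i$ and requiring $q_1=\dots=q_m$. The dual $(D_{FL})$ maximizes $y\in\mathbb R^m$ subject to $\lambda\in\operatorname{int}\mathbb R^m_+$, $q\in K^*$ and
$$\lambda^Ty\le-\sum_i\lambda_if_i^*(p_i)-(q^Tg)^*\Big(-\sum_i\lambda_ip_i\Big).$$
By $D_\alpha$, $D_1$ and $D_{FL}$ we always mean the image sets *intersected with* $\mathbb R^m$.

We write $e$ for a vector of ones, $e_j$ for the unit vectors and $|\cdot|$ for the Euclidean norm. Put $\Delta=\{\theta\in\mathbb R^m_+:e^T\theta=1\}$ and $\Delta^\circ=\Delta\cap\operatorname{int}\mathbb R^m_+$.

**DEFINITION 1.1** The *share vector* of $\alpha\in\mathcal F$ is $\theta^\alpha(\lambda)=(\lambda_j\alpha_j(\lambda))_{j=1}^m\in\Delta$. For $\lambda\in\Delta^\circ$, the set $\Theta_\alpha(\lambda)$ consists of the vectors $\theta^\alpha(s\lambda)$, $s>0$, and all their coordinate permutations. We call $\alpha$ and $\beta$ *equivalent* if $\Theta_\alpha=\Theta_\beta$. We call $\alpha$ *homogeneous* if $\alpha(s\lambda)=\alpha(\lambda)/s$ for all $\lambda$ and $s>0$.

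Every map $\operatorname{int}\mathbb R^m_+\to\Delta$ is the share vector of one $\alpha\in\mathcal F$. If the share vector is a constant $\theta$, we write $D_\theta$ for $D_\alpha$. The dual of [2] corresponds to $\theta=e/m$.

**DEFINITION 1.2** The problem $(P)$ is *regular* if $f$ is linear, $K=\mathbb R^k_+$, the functions $g_j$ are convex, and $g(x')\in-\operatorname{int}K$ for some $x'$. It is *regular quadratic* if, in addition, the $g_j$ are polynomials of degree at most two.

Regular problems satisfy the assumptions $(A_f)$, $(A_g)$ and $(A_{CQ})$ under which strong duality is proved in [1].

## 2 The scalar values of the duals and the set $D_{FL}\setminus D_\alpha$

Consider
$$\Gamma(u,w)=-(u^Tg)^*(-w)=\inf_x\,[u^Tg(x)+w^Tx]\in[-\infty,\infty).$$
This function is upper semicontinuous, superadditive and positively homogeneous, with $\Gamma(0,0)=0$.

Let $\lambda\in\Delta^\circ$ and $\theta\in\Delta$, and abbreviate $w=\sum_i\lambda_ip_i$. With $p_1,\dots,p_m$ ranging over $\mathbb R^n$, define
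$$V(\lambda,\theta)=\mathbb R\cap\Big\{-\sum_i\lambda_if_i^*(p_i)+\sum_{j=1}^m\Gamma(u_j,\theta_jw):\ \sum_ju_j\in K^*\Big\},$$
$$V_1(\lambda)=\mathbb R\cap\Big\{-\sum_i\lambda_if_i^*(p_i)+\Gamma(u,w):\ u\in K^*\Big\}.$$
Permuting $\theta$ does not change $V(\lambda,\theta)$. We set $V_\alpha(\lambda)=\bigcup_{\theta\in\Theta_\alpha(\lambda)}V(\lambda,\theta)$.

We will use the fact that the finite values of an upper semicontinuous concave function on a convex set form an interval. Indeed, such a function is continuous on every segment on which it is finite.

**PROPOSITION 2.1**

*(a) A point $y$ belongs to $D_\alpha$ if and only if $\lambda^Ty\in V_\alpha(\lambda)$ for some $\lambda\in\Delta^\circ$. The same holds for $D_1$ with $V_1(\lambda)$, and for $D_{FL}$ with $V_1(\lambda)-\mathbb R_+$.*

*(b) The set $V(\lambda,\theta)$ is a possibly empty interval containing $V_1(\lambda)$, and $V(\lambda,\theta)\subseteq V_1(\lambda)-\mathbb R_+$.*

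*Proof* (a) Write the weight in $(D_\alpha)$ as $s\lambda$, with $s>0$ and $\lambda\in\Delta^\circ$. Put $\theta=\theta^\alpha(s\lambda)$ and $u_j=\lambda_jq_j$. By homogeneity of $\Gamma$,
$$\lambda^Th^\alpha=-\sum_i\lambda_if_i^*(p_i)+\sum_j\Gamma(u_j,\theta_jw).$$
This value is finite exactly when $h^\alpha\in\mathbb R^m$. In that case, varying $t$ makes $h^\alpha$ run through the whole corresponding hyperplane. For $(D_1)$ use $u=q_1$. For $(D_{FL})$ divide the constraint by $s$ and use $u=q/s$.

(b) The expression defining $V(\lambda,\theta)$ is concave and upper semicontinuous in $(p,u_1,\dots,u_m)$. The first inclusion follows by taking $u_j=\theta_ju$, and the second by superadditivity. $\square$

**THEOREM 2.2** *If $D_{FL}\ne\emptyset$, then for each $\alpha\in\mathcal F$*
$$D_{FL}\setminus D_\alpha=\{y:\ \lambda^Ty<v\ \text{ for all }\lambda\in\Delta^\circ,\ v\in V_\alpha(\lambda)\}.\tag{2.1}$$
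*The same formula holds for $D_1$ with $V_1$. In particular, these differences are convex and stable under subtraction of vectors from $\mathbb R^m_+$.*

*Proof* Some $V_1(\lambda)$ is nonempty, so the inclusion "$\supseteq$" follows from Proposition 2.1.

Conversely, let $y\in D_{FL}\setminus D_1$. The function
$$(\lambda,r_1,\dots,r_m,u)\mapsto-\sum_i\lambda_if_i^*(r_i/\lambda_i)+\Gamma\Big(u,\sum_ir_i\Big)-\lambda^Ty$$
is concave and upper semicontinuous on $\Delta^\circ\times(\mathbb R^n)^m\times K^*$. Its finite values form an interval. This interval contains a nonnegative number because $y\in D_{FL}$, and it omits $0$ because $y\notin D_1$. Hence $V_1(\lambda)\subseteq(\lambda^Ty,\infty)$ for every $\lambda$, which proves the assertion for $D_1$.

If also $y\notin D_\alpha$, then each nonempty interval $V(\lambda,\theta)$, $\theta\in\Theta_\alpha(\lambda)$, contains a point of $V_1(\lambda)$ and omits $\lambda^Ty$. It therefore lies in $(\lambda^Ty,\infty)$. $\square$

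A *positive line* is a line $L=\{y^0+\tau d:\tau\in\mathbb R\}$ with $d\in\operatorname{int}\mathbb R^m_+$. For a fixed parametrization, let $J_\alpha=\{\tau:y^0+\tau d\in D_\alpha\}$, and define $J_{FL}$ likewise.

**COROLLARY 2.3** *If $D_{FL}\neq\emptyset$, then $J_\alpha$ is a nonempty interval and $\sup J_\alpha=\sup J_{FL}$. Moreover, $D_\alpha=D_{FL}$ if and only if $\inf J_\alpha=-\infty$.*

*Proof* The set $D_\alpha$ contains a hyperplane with positive normal, so $J_\alpha\ne\emptyset$. Both $J_{FL}$ and $J_{FL}\setminus J_\alpha$ are stable under decreasing $\tau$. The latter is nonempty whenever $D_{FL}\setminus D_\alpha$ is, because every point of $\mathbb R^m$ dominates some point of $L$. $\square$

The next result identifies two situations in which $\alpha$ has no effect.

**PROPOSITION 2.4**

*(a) If $g$ is affine, then $D_\alpha=D_1$ for all $\alpha$.*

*(b) Let $g$ be $K$-convex, $K\ne\mathbb R^k$, and $g(x')\in-\operatorname{int}K$ for some $x'$. If $\mathcal A$ is bounded, then $D_1=D_\alpha=D_{FL}$ for all $\alpha$.*

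*Proof* (a) In this case $\Gamma$ is linear on its domain, so $V(\lambda,\theta)=V_1(\lambda)$.

(b) Suppose that $g(\mathbb R^n)+K=\mathbb R^k$, and fix $k_0\in\operatorname{int}K$ and $q_0\in K^*\setminus\{0\}$. For each $s>0$ there is $x_s$ with $g(x_s)\in-sk_0-K$. Then $x_s\in\mathcal A$ and $q_0^Tg(x_s)\to-\infty$ as $s\to\infty$. This is impossible for a finite convex function on a bounded set.

Thus the convex set $g(\mathbb R^n)+K$ lies in a half-space, which gives $q\in K^*\setminus\{0\}$ with $\Gamma(q,0)>-\infty$. If $\Gamma(u,w)$ is finite, then for $s>0$
$$-\infty<\Gamma(u+sq,w)\le u^Tg(x')+w^Tx'+s\,q^Tg(x').$$
Since $q^Tg(x')<0$, every nonempty $V_1(\lambda)$ is unbounded below. Theorem 2.2 gives the assertion, the case $D_{FL}=\emptyset$ being trivial. $\square$

## 3 A class of regular problems and their duals

All our examples come from one construction. Let $\xi:\mathbb R^l\to\mathbb R^r$ have convex components, and suppose that
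$$H(b)=\inf_xb^T\xi(x)$$
equals $-\infty$ outside $\mathbb R^r_+$. Let $T:\mathbb R^r\to\mathbb R^m$ be linear and let $C=\{b:Mb\ge0\}$ be a polyhedral cone such that
$$C\cap\mathbb R^r_+\cap\ker T=\{0\}.\tag{3.1}$$

**PROPOSITION 3.1** *The problem*
$$\operatorname*{v-min}_{(x,z,\zeta)}\ z\quad\text{subject to}\quad \xi(x)-T^Tz+M^T\zeta\le0,\quad-\zeta\le0$$
*is regular. For $\lambda\in\Delta^\circ$ and $\eta\in\Delta$ it satisfies*
$$V(\lambda,\eta)=\mathbb R\cap\Big\{\sum_{i=1}^mH(b_i):\ Tb_i=\eta_i\lambda,\ \sum_ib_i\in C\Big\},$$
$$V_1(\lambda)=\mathbb R\cap\{H(b):Tb=\lambda,\ b\in C\}.$$

*Proof* The cone $\{T^Tz-M^T\zeta:z\in\mathbb R^m,\ \zeta\ge0\}$ meets $\operatorname{int}\mathbb R^r_+$, since otherwise separation would give a nonzero vector contradicting (3.1). Perturb such a pair $(z,\zeta)$ so that $\zeta$ is strictly positive, and multiply it by a large number. Together with $x=0$, this gives a Slater point.

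The conjugate $f_i^*$ is the indicator function of $\{(0,e_i,0)\}$, so $w=(0,\lambda,0)$. For $u=(b,b')$,
$$\Gamma(u,sw)=\inf_{x,z,\zeta}\big[b^T\xi(x)+(s\lambda-Tb)^Tz+(Mb-b')^T\zeta\big].$$
This equals $H(b)$ if $Tb=s\lambda$ and $b'=Mb$, and $-\infty$ otherwise. Finiteness forces $b\ge0$, so the condition $\sum_iu_i\in K^*$ reduces to $\sum_ib_i\in C$. $\square$

A matrix $\pi\in\mathbb R^{m\times m}_+$ is called *stochastic* if each column has sum $1$. Its rows, regarded as vectors, are denoted by $\pi_i$. A vector is *pure* if it has at most one nonzero entry.

Fix $\lambda^0\in\Delta^\circ$ and $\theta\in\Delta$, and take
$$r=m,\qquad Tb=(\theta^Tb)\lambda^0,\qquad C=\mathbb Re.\tag{3.2}$$
Then (3.1) holds. The conditions $b\in C$ and $Tb=\lambda\in\Delta^\circ$ force $b=e$ and $\lambda=\lambda^0$. So the sets in Proposition 3.1 are empty for $\lambda\ne\lambda^0$, while
$$V_1(\lambda^0)=\mathbb R\cap\{H(e)\},\qquad V(\lambda^0,\eta)=\mathbb R\cap\Big\{\sum_iH(\pi_i):\pi\text{ stochastic},\ \pi\theta=\eta\Big\}.\tag{3.3}$$

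*Example 3.1* For $a\in\Delta$ and $N\ge1$, use (3.2) with
$$\xi_j(x,\tilde x)=a_j(1-x_j)^2+N\sum_{i\ne j}x_i^2+\tilde x_j^2,\qquad x,\tilde x\in\mathbb R^m.$$
The resulting problem is regular quadratic. The last term makes $H=H_N$ equal to $-\infty$ outside $\mathbb R^m_+$. For $b\ge0$, minimizing in each coordinate gives
$$H_N(b)=\sum_j\frac{a_jb_j\cdot N\sum_{i\ne j}b_i}{a_jb_j+N\sum_{i\ne j}b_i},$$
where $0/0=0$. On $\mathbb R^m_+$ this function is continuous and nonnegative, and it vanishes at pure vectors. If $a\in\Delta^\circ$, it vanishes nowhere else. If $b\geq 0$ is not pure, then $H_N(b)$ increases to $a^Tb$ as $N\to\infty$.

## 4 The relations of inclusion between the duals $(D_\alpha)$

We can now decide when one member of the family always contains another.

**THEOREM 4.1** *For $\alpha,\beta\in\mathcal F$ the following statements are equivalent:*

*(i) $D_\alpha\subseteq D_\beta$ for every problem $(P)$;*

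*(ii) $D_\alpha\subseteq D_\beta$ for every regular quadratic problem;*

*(iii) $\Theta_\alpha(\lambda)\subseteq\Theta_\beta(\lambda)$ for all $\lambda\in\Delta^\circ$.*

*Proof* Proposition 2.1 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear.

Assume (ii) and let $\theta\in\Theta_\alpha(\lambda^0)$. Consider Example 3.1 with $a=e/m$ and $N=1$. Taking the identity matrix in (3.3) shows that $0\in D_\alpha$. Hence $0\in D_\beta$. So there is a stochastic matrix $\pi$ with $\pi\theta\in\Theta_\beta(\lambda^0)$ and $\sum_iH_1(\pi_i)=0$.

Every row of $\pi$ is then pure, while each of the $m$ columns is nonzero. Thus $\pi$ is a permutation matrix, and $\theta\in\Theta_\beta(\lambda^0)$. $\square$

*Remark 4.1* Preorder $\mathcal F$ by statement (i).

(a) For homogeneous $\alpha$, each $\Theta_\alpha(\lambda)$ is a single orbit under permutations. Two homogeneous members are therefore either equivalent or incomparable. Since distinct orbits are disjoint, $\mathcal F$ has no least element.

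(b) The greatest elements are those with $\Theta_\alpha(\lambda)=\Delta$ for all $\lambda$. A continuous one is given by $\theta^\alpha(\lambda)=\gamma(e^T\lambda)$, where $\gamma:(0,\infty)\to\Delta$ is a continuous surjection. For $m\ge3$ no greatest element is locally Lipschitz, since $\Theta_\alpha(\lambda)$ would then have Hausdorff dimension at most one.

## 5 The quantitative comparison of two duals

When $D_\beta$ does not contain $D_\alpha$, it may still cover a fixed proportion of it. For a positive line $L$, let $\ell_\alpha(L)\in[0,\infty]$ be the length of $J_\alpha$. By Corollary 2.3, the intervals $J_\alpha$ have a common upper endpoint.

For a stochastic matrix $\pi$, let $\varphi(\pi)\in[0,1]^m$ be the sum of its pure rows. For $\theta\in\Delta$ and $\emptyset\ne\Theta\subseteq\Delta$, put
$$\Pi(\theta,\Theta)=\{\pi\text{ stochastic}:\pi\theta\in\operatorname{cl}\Theta\}.$$
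This set is compact and contains $\eta e^T$ for each $\eta\in\Theta$. Define the following numbers in $[0,1]$:
$$c(\theta,\Theta)=\inf_{a\in\Delta}\ \sup_{\pi\in\Pi(\theta,\Theta)}a^T\varphi(\pi),\qquad 
\kappa(\alpha,\beta)=\inf_{\lambda\in\Delta^\circ}\ \inf_{\theta\in\Theta_\alpha(\lambda)}c(\theta,\Theta_\beta(\lambda)).$$

For positive $\theta$, the number $c$ comes from a packing game. One player assigns weights $a_j$ to bins of capacities $\theta_j$. The other packs some of the items of sizes $\eta_i$ and receives the weighted sum of the filled fractions.

**PROPOSITION 5.1** *For $\theta\in\Delta^\circ$,*
$$c(\theta,\Theta)=\inf_{a\in\Delta}\ \sup\ \sum_ja_j\frac{\eta(I_j)}{\theta_j},\qquad \eta(I):=\sum_{i\in I}\eta_i.$$
*The supremum is over $\eta\in\operatorname{cl}\Theta$ and pairwise disjoint, possibly empty sets $I_j\subseteq\{1,\dots,m\}$ with $\eta(I_j)\le\theta_j$.*

*Proof* Given $\pi\in\Pi(\theta,\Theta)$, put $\eta=\pi\theta$ and let $I_j$ index the rows with support $\{j\}$. Then $\eta(I_j)=\theta_j\varphi_j(\pi)\le\theta_j$.

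Conversely, given a packing, put $\pi_i=(\eta_i/\theta_j)e_j$ for $i\in I_j$. Let $s$ be the total size of the unpacked items. For unpacked $i$, put $\pi_{ij}=(\eta_i/s)(1-\eta(I_j)/\theta_j)$ if $s>0$, and $\pi_i=0$ if $s=0$. Since $\sum_j(\theta_j-\eta(I_j))=s$, the matrix $\pi$ is stochastic and $\pi\theta=\eta$. Moreover, $\varphi_j(\pi)\ge\eta(I_j)/\theta_j$. $\square$

**THEOREM 5.2** *Let $\alpha,\beta\in\mathcal F$. For every problem $(P)$ and every positive line $L$,*
$$\ell_\beta(L)\ge\kappa(\alpha,\beta)\,\ell_\alpha(L),\tag{5.1}$$
*where $0\cdot\infty=0$. The constant cannot be increased, even for regular quadratic problems with $L=\mathbb Re$ and $0<\ell_\alpha(L)<\infty$.*

*Proof* Write $\kappa=\kappa(\alpha,\beta)$.

*The inequality.* We may assume $D_{FL}\ne\emptyset$. Let $\sigma=\sup J_{FL}$. If $\sigma=\infty$, then $\ell_\beta(L)=\infty$, so assume $\sigma<\infty$.

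Take $\tau\in J_\alpha$. There are $\lambda\in\Delta^\circ$ and $\theta\in\Theta_\alpha(\lambda)$ with $v:=\lambda^T(y^0+\tau d)\in V(\lambda,\theta)$. Choose $p,u_1,\dots,u_m$ giving this value, and put
$$v_0=-\sum_i\lambda_if_i^*(p_i),\qquad G(b)=\Gamma\Big(\sum_jb_ju_j,\ (\theta^Tb)w\Big),\quad b\in\mathbb R^m_+.$$
The function $G$ is finite, concave, positively homogeneous and upper semicontinuous. We have
$$v=v_0+\sum_jG(e_j),\qquad v_1:=v_0+G(e)\in V_1(\lambda).$$
In particular, $v_1\le\lambda^T(y^0+\sigma d)$. For any stochastic $\pi$, the multipliers $u_i'=\sum_j\pi_{ij}u_j$ have the same sum as the $u_j$. Therefore
$$v_0+\sum_iG(\pi_i)\in V(\lambda,\pi\theta).\tag{5.2}$$

Now let $\pi\in\Pi(\theta,\Theta_\beta(\lambda))$ and $\eta=\pi\theta$. Choose $\eta^n\in\Theta_\beta(\lambda)$ with $\eta^n\to\eta$, and $\varepsilon_n\in[0,1]$ with $\varepsilon_n\to0$ and $\eta^n\ge(1-\varepsilon_n)\eta$. The matrices
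$$\pi^n=(1-\varepsilon_n)\pi+\big(\eta^n-(1-\varepsilon_n)\eta\big)e^T$$
are stochastic, converge to $\pi$, and satisfy $\pi^n\theta=\eta^n$. By (5.2) and upper semicontinuity,
$$\inf V_\beta(\lambda)\le v_0+\sum_iG(\pi_i).\tag{5.3}$$

Let $\gamma$ be a supergradient of $G$ at the interior point $e$. Homogeneity gives $G(e)=\gamma^Te$ and $G(b)\le\gamma^Tb$ for $b\geq0$. Put $\delta_j=\gamma_j-G(e_j)\ge0$, so that $e^T\delta=v_1-v$. For pure $b\geq0$ we have $G(b)=\gamma^Tb-\delta^Tb$. Summing over the rows of $\pi$ yields
$$v_0+\sum_iG(\pi_i)\le v_1-\delta^T\varphi(\pi).$$
By the definition of $\kappa$, the supremum of $\delta^T\varphi(\pi)$ over $\Pi(\theta,\Theta_\beta(\lambda))$ is at least $\kappa\,e^T\delta$. Hence (5.3) gives
$$\inf V_\beta(\lambda)\le(1-\kappa)v_1+\kappa v\le\lambda^T\big(y^0+((1-\kappa)\sigma+\kappa\tau)d\big).$$
Consequently $\ell_\beta(L)=\sigma-\inf J_\beta\ge\kappa(\sigma-\tau)$. Letting $\tau$ tend to $\inf J_\alpha$ proves (5.1).

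*Sharpness.* Fix $\lambda^0\in\Delta^\circ$, $\theta\in\Theta_\alpha(\lambda^0)$ and $a\in\Delta$, and let $\Pi=\Pi(\theta,\Theta_\beta(\lambda^0))$. Consider Example 3.1 with $y^0=0$ and $d=e$. By (3.3) and Proposition 2.1,
$$J_\alpha=[0,H_N(e)],\qquad J_\beta\subseteq[\mu_N,H_N(e)],\qquad \mu_N:=\min_{\pi\in\Pi}\sum_iH_N(\pi_i).$$
As $N\to\infty$, we have $H_N(e)\uparrow1$ and $\sum_iH_N(\pi_i)\uparrow1-a^T\varphi(\pi)$.

Let $\mu=\lim\mu_N$. The sets $\{\pi\in\Pi:\sum_iH_N(\pi_i)\le\mu\}$ are nonempty, compact and decreasing. A common point $\pi$ satisfies $1-a^T\varphi(\pi)\le\mu$. Thus
$$\limsup_{N\to\infty}\frac{\ell_\beta(L)}{\ell_\alpha(L)}\le1-\mu\le\sup_{\pi\in\Pi}a^T\varphi(\pi).$$
Taking the infimum over $\lambda^0$, $\theta$ and $a$ completes the proof. $\square$

If $\alpha$ and $\beta$ have constant share vectors $\theta$ and $\eta$, then permuting rows and columns shows that $\kappa(\alpha,\beta)=c(\theta,\{\eta\})$.

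*Example 5.1* Let $m=2$, $\theta=(s,1-s)^T$ and $\eta=(t,1-t)^T$, with $s,t\in(0,\frac12]$. Then
$$c(\theta,\{\eta\})=\begin{cases}t,&t<s,\\1,&t=s,\\0,&t>s.\end{cases}$$
Indeed, for $t>s$ nothing fits into the first bin. For $t<s$ only the item $t$ can be packed, and $\min_{a\in\Delta}\max_ja_jt/\theta_j=t$.

*Example 5.2* For the dual of [2] and any $\eta\in\Delta^\circ\setminus\{e/m\}$,
$$c(e/m,\{\eta\})=\sum_{i:\,\eta_i\le1/m}\eta_i,\qquad c(\eta,\{e/m\})=0.$$
In the first formula, $a=e/m$ gives the upper bound. For the lower bound, put the items of size at most $1/m$ into distinct bins and average over cyclic shifts of the bins. In the second formula, some bin has capacity less than $1/m$ and stays empty.

For positive constant shares, the equality $D_\theta=D_{FL}$ is governed by a single number.

**THEOREM 5.3** *Let $\theta,\eta\in\Delta^\circ$. The implication*
$$D_\theta=D_{FL}\ \Longrightarrow\ D_\eta=D_{FL}$$
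*holds for every problem with $\mathcal A\cap\bigcap_i\operatorname{dom}f_i\ne\emptyset$ if and only if $\min_i\eta_i\le\min_j\theta_j$. Otherwise it fails for a regular quadratic problem.*

*Proof* Suppose $\min_i\eta_i\le\min_j\theta_j$. Given $a\in\Delta$, put the smallest item into a bin with $a_j\ge\theta_j$. This shows that $c(\theta,\{\eta\})\ge\min_i\eta_i>0$. By weak duality [1, Theorem 4.1], no point of $D_{FL}$ strictly dominates $f(x)$ with $x\in\mathcal A$. Hence $\sup J_{FL}<\infty$. The implication is trivial if $D_{FL}=\emptyset$, and otherwise follows from Theorem 5.2 and Corollary 2.3.

For the converse we may assume $\delta:=\min_i\eta_i-\theta_1>0$. Use (3.2) with
$$\xi_1=2x+\tilde x_1^2,\qquad \xi_j=x^2+\tilde x_j^2\quad(j\ge2),$$
where $x\in\mathbb R$ and $\tilde x\in\mathbb R^m$. Then $H=-\infty$ outside $\mathbb R^m_+$. For $b\ge0$ with $s(b):=\sum_{j\ge2}b_j>0$, we have $H(b)=-b_1^2/s(b)$.

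If $\pi$ is stochastic and $\pi\theta=\eta$, then $\eta_i\le\theta_1+s(\pi_i)$, so $s(\pi_i)\ge\delta$. Thus $V(\lambda^0,\eta)\subseteq[-1/\delta,0]$, and $D_\eta\ne D_{FL}$.

On the other hand, for $0<\varepsilon<1$ the stochastic matrix $\pi=(1-\varepsilon)I+\varepsilon\theta e^T$ has positive entries and fixes $\theta$. All $H(\pi_i)$ are finite and nonpositive, and $H(\pi_1)\to-\infty$ as $\varepsilon\downarrow0$. By (2.1), $D_\theta=D_{FL}$. $\square$

## 6 The duals $(D_\alpha)$ of a single problem

So far the primal problem has been adapted to the pair $\alpha,\beta$. We now show that, for one problem, membership in $D_\alpha$ can be prescribed along the whole positive part of the unit sphere.

A subset $S$ of a Polish space $X$ is *analytic* if it is the projection of a Borel subset of $X\times Y$ for some Polish space $Y$. Equivalently, it is the projection of a $G_\delta$ subset of $X\times[0,1]$ (cf. [9, Section 14.A]). For $S\subseteq\Delta^\circ\times\Delta$, write $S_\lambda=\{\theta:(\lambda,\theta)\in S\}$.

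**THEOREM 6.1** *For every analytic set $S\subseteq\Delta^\circ\times\Delta$ there is a regular problem such that, for all $\alpha\in\mathcal F$ and $\lambda\in\Delta^\circ$,*
$$\lambda/|\lambda|\in D_\alpha\iff\Theta_\alpha(\lambda)\cap S_\lambda\ne\emptyset.$$

*Proof* We construct the data of Proposition 3.1, using the familiar freedom to prescribe a concave function at extreme points of its domain.

*Step 1: encoding the set.* Let $\Omega=\Delta\times\Delta\times[0,1]$, and let $B\subseteq\Omega$ be a $G_\delta$ set projecting onto $S$. Write $\Omega\setminus B=\bigcup_{n\ge1}F_n$ with $F_n$ closed. The function $\rho=\sum_n2^{-n}\mathbf 1_{F_n}$ is upper semicontinuous, takes values in $[0,1]$, and vanishes exactly on $B$.

For $\omega=(\lambda,\theta,t)\in\Omega$ put
$$\psi(\omega)=\Big(\theta\lambda^T,\ |\lambda|,\ t,\ \sqrt{3-|\theta|^2|\lambda|^2-|\lambda|^2-t^2}\Big)\in\mathbb R_+^{m\times m}\times\mathbb R_+^3.$$
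This map is continuous and $|\psi(\omega)|=\sqrt3$. It is injective, since $\theta$ and $\lambda$ are the row and column sums of $\theta\lambda^T$.

Let $r=m(m^2+3)$, and regard $b\in\mathbb R^r$ as consisting of $m$ blocks $b^1,\dots,b^m$ of this form. Let $\psi_j(\omega)$ have $\psi(\omega)$ in block $j$ and zeros elsewhere. Define three linear maps:

- $\mu(b)$ is the sum of all entries of the $m$ matrix parts;
- $\nu(b)$ is the average, over the blocks, of the entry in the position of $|\lambda|$;
- $Tb$ is the sum, over $j$, of the $j$-th row of the matrix part of $b^j$.

Thus $\mu(\psi_j(\omega))=1$, $\nu(\psi_j(\omega))=|\lambda|/m$ and $T\psi_j(\omega)=\theta_j\lambda$.

*Step 2: the function $H$.* Let $Z\subseteq\mathbb R^r_+$ be the convex cone generated by all $\psi_j(\omega)$. Let $Q$ be the convex cone generated by all $(\psi_j(\omega),s)$ with $0\le s\le\rho(\omega)$. Both generating sets are compact and lie in the hyperplane $\mu=1$, so both cones are closed. Also, $0\le s\le\mu(b)$ for $(b,s)\in Q$. Hence
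$$R(b)=\max\{s:(b,s)\in Q\},\qquad b\in Z,$$
is nonnegative, concave, positively homogeneous and upper semicontinuous. Put
$$H_0(b)=R(b)+\sqrt3\,\mu(b)-|b|,\qquad b\in Z.$$

For a positive combination $b$ of generators of $Z$, the triangle inequality gives $|b|\le\sqrt3\,\mu(b)$. Equality holds exactly when the generators used coincide. In particular, a generator is not a positive combination involving any other generator, so $R(\psi_j(\omega))=\rho(\omega)$. We conclude that $H_0\ge0$ and that, for $b\in Z\setminus\{0\}$,
$$H_0(b)=0\iff b=s\psi_j(\omega)\ \text{ for some }s>0,\ j\text{ and }\omega\in B.\tag{6.1}$$

Set $H=H_0+\nu$ on $Z$ and $H=-\infty$ elsewhere. Then $-H$ is a proper closed sublinear function, hence a support function [10, Theorem 13.2]. So $H(b)=\inf_{x\in U}b^Tx$, where
$$U=\{x:b^Tx\ge H(b)\text{ for all }b\in Z\}$$
is nonempty, closed and convex, and $U+\mathbb R^r_+\subseteq U$.

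The map $\xi(x)=x+\operatorname{dist}(x,U)\,e$ has finite convex components. It fixes the points of $U$, and $\xi(x)$ dominates the projection of $x$ onto $U$. Therefore $\xi(\mathbb R^r)=U$ and $H(b)=\inf_xb^T\xi(x)$.

*Step 3: the cone $C$.* Let
$$C=\{b:\ b^1=\dots=b^m,\ e^Tb\le5\mu(b)\}.$$
The inequality holds throughout $Z$, since $e^T\psi(\omega)\le3+\sqrt3$. If the blocks of $b$ are equal, then $\mu(b)=m\,e^TTb$. This gives (3.1), and Proposition 3.1 provides a regular problem.

*Step 4: its dual values.* We claim that $V(\lambda,\eta)\subseteq[|\lambda|,\infty)$, and that $|\lambda|\in V(\lambda,\eta)$ exactly when a permutation of $\eta$ lies in $S_\lambda$.

Let $b_i\in Z$ satisfy $Tb_i=\eta_i\lambda$ and $b:=\sum_ib_i\in C$. The common block of $b$ is a finite sum $\sum_ns_n\psi(\lambda^n,\theta^n,t^n)$ with $s_n\geq0$. Then $\lambda=Tb=\sum_ns_n\lambda^n$, so
$$\sum_iH(b_i)=\sum_iH_0(b_i)+\sum_ns_n|\lambda^n|\ge|\lambda|.$$

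Suppose equality holds. By (6.1), each $b_i$ occupies at most one block. The $m$ blocks of $b$ are equal and nonzero. Hence $b_i=s\psi_{j(i)}(\omega)$ for a permutation $j(\cdot)$, one number $s>0$ and one point $\omega=(\lambda',\theta,t)\in B$. From $\lambda=Tb=s\lambda'$ we get $s=1$ and $\lambda'=\lambda$. Thus $\theta\in S_\lambda$ and $\eta_i=\theta_{j(i)}$.

Conversely, if $\omega=(\lambda,\theta,t)\in B$, then the vectors $b_i=\psi_i(\omega)$ show that $|\lambda|\in V(\lambda,\theta)$. The claim is proved.

Finally, let $y=\lambda/|\lambda|$. For $\lambda'\in\Delta^\circ$ we have $\lambda'^Ty\le|\lambda'|$, with equality exactly when $\lambda'=\lambda$. By the claim and Proposition 2.1, $y\in D_\alpha$ if and only if $|\lambda|\in V_\alpha(\lambda)$. This holds if and only if $\Theta_\alpha(\lambda)$ meets $S_\lambda$. $\square$

**THEOREM 6.2** *There is a regular problem such that, for any two inequivalent continuous homogeneous $\alpha,\beta\in\mathcal F$,*
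$$D_\alpha\not\subseteq D_\beta\qquad\text{and}\qquad D_\beta\not\subseteq D_\alpha.$$

*Proof* Let $(U_n)$ be a countable base of the topology of $\Delta$, and let $(\Lambda_n)$ be pairwise disjoint countable dense subsets of $\Delta^\circ$. Apply Theorem 6.1 to the Borel set $S=\bigcup_n\Lambda_n\times U_n$.

Given $\alpha$ and $\beta$, the finite orbits $\Theta_\alpha(\lambda^0)$ and $\Theta_\beta(\lambda^0)$ are disjoint for some $\lambda^0$. Choose $U_n$ containing $\theta^\alpha(\lambda^0)$ whose closure misses $\Theta_\beta(\lambda^0)$. By continuity, there is $\lambda\in\Lambda_n$ near $\lambda^0$ with $\theta^\alpha(\lambda)\in U_n$ and $\Theta_\beta(\lambda)\cap U_n=\emptyset$. Since $S_\lambda=U_n$, we get $\lambda/|\lambda|\in D_\alpha\setminus D_\beta$. Now interchange $\alpha$ and $\beta$. $\square$

**THEOREM 6.3** *A set $\Sigma\subseteq\Delta$ equals $\{\theta:y\in D_\theta\}$ for some problem $(P)$ and some $y\in\mathbb R^m$ if and only if it is analytic and invariant under coordinate permutations. In that case $(P)$ can be chosen regular.*

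*Proof* The functions $f_i^*$ and $\Gamma$ are semicontinuous. So the admissible tuples $(\lambda,\theta,p,u_1,\dots,u_m)$ giving the value $\lambda^Ty$ in the definition of $V(\lambda,\theta)$ form a Borel set. Its projection $\{\theta:y\in D_\theta\}$ is analytic, and it is invariant under permutations.

For the converse, apply Theorem 6.1 to $S=\Delta^\circ\times\Sigma$ and take $y=e/\sqrt m$. $\square$

*Remark 6.1*

(a) Continuity cannot be omitted in Theorem 6.2. By Proposition 2.1(b), for a fixed problem and fixed $\lambda$ the intervals $V(\lambda,\theta)$ are totally ordered by inclusion. Two homogeneous members of $\mathcal F$ differing on only one ray therefore have comparable image sets for every problem.

(b) By [1, Theorem 5.4], the duals $(D_\alpha)$ of any problem have the same maximal values. All the differences found here concern their non-maximal values.

## References

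[1] Boţ, R. I. and Wanka, G. (2004). An Analysis of Some Dual Problems in Multiobjective Optimization (I), *Optimization*, **53**, 281–300.

[2] Wanka, G. and Boţ, R. I. (2002). A New Duality Approach for Multiobjective Convex Optimization Problems, *Journal of Nonlinear and Convex Analysis*, **3**, 41–57.

[3] Boţ, R. I. and Wanka, G. (2004). An Analysis of Some Dual Problems in Multiobjective Optimization (II), *Optimization*, **53**, 301–324.

[4] Boţ, R. I., Dumitru, A. and Wanka, G. (2009). A New Fenchel Dual Problem in Vector Optimization, *Proceedings of the Indian Academy of Sciences (Mathematical Sciences)*, **119**, 251–265.

[5] Boţ, R. I., Grad, S.-M. and Wanka, G. (2009). Duality in Vector Optimization, Springer, Berlin.

[6] Boţ, R. I., Grad, S.-M. and Wanka, G. (2012). Classical Linear Vector Optimization Duality Revisited, *Optimization Letters*, **6**, 199–210.

[7] Blackwell, D. (1953). Equivalent Comparisons of Experiments, *Annals of Mathematical Statistics*, **24**, 265–272.

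[8] Dragomir, S. S. (2006). Bounds for the Normalised Jensen Functional, *Bulletin of the Australian Mathematical Society*, **74**, 471–478.

[9] Kechris, A. S. (1995). Classical Descriptive Set Theory, Springer, New York.

[10] Rockafellar, R. T. (1970). Convex Analysis, Princeton University Press, Princeton.
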